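\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\one}{\mathbf{1}}

\title{A Pass-Through Characterization of Advertiser Incentive Compatibility under Uniform Auto-bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who delegates to an auto-bidder should not profit from understating its target cost per acquisition. Liaw and Zhu formalized this requirement as risk-averse and optimistic auto-bidding incentive compatibility (RAIC and OAIC). Under uniform bidding they proved both for the second-price auction with two advertisers, leaving open larger markets and other auctions.

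We characterize the auctions that have these properties for every number of advertisers. We assume uniform bids with capped multipliers, and markets in which each advertiser's value is positive and its value and spend are continuous in the multipliers. The auctions are single-slot, anonymous and scale-free, and satisfy natural allocation and pricing conditions. They may be randomized or non-truthful. The \emph{pass-through} of an auction is the largest elasticity of an advertiser's cost per acquisition with respect to increases in its rivals' bids. Pass-through at most $1/2$ implies both RAIC and OAIC. Under a non-degeneracy condition, which every truthful auction in the class meets, pass-through above $1/2$ destroys both: for every large enough cap, there is a market in which all equilibria after a misreport beat all truthful equilibria.

In this model, therefore, a mixture of first and second price is RAIC or OAIC exactly when its first-price share is at least one half. The truthful auction that allocates in proportion to the $\gamma$-th power of the bids is RAIC or OAIC exactly when $\gamma\le 1/2$.
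\end{abstract}

\section{Introduction}

In an auto-bidding system, an advertiser states a target cost per acquisition (tCPA), and an automated agent buys as many conversions as that target allows \cite{ABM19,survey}. The report does not enter any auction directly. It changes the behavior of one agent, the other agents react, and the advertiser receives whatever the resulting equilibrium gives it. Truthfulness of the per-query auction therefore does not tell us whether the advertiser should report its true target.

Alimohammadi, Mehta and Perlroth \cite{AMP23} raised this issue. They called an auction auto-bidding incentive compatible (AIC) if no equilibrium after a misreport is better than any truthful equilibrium. They showed that the second-price auction (SPA) fails this test, and that the first-price auction (FPA) passes it when each agent bids a uniform multiple of its values. Liaw and Zhu \cite{LZ25} observed that multiple equilibria make this comparison very demanding. They proposed comparing worst equilibria with each other (RAIC) or best equilibria with each other (OAIC). Under uniform bidding, they proved that SPA has both properties when there are two advertisers. They asked what happens with more advertisers, and in non-truthful or randomized auctions.

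Behind these questions is a design problem: \emph{which auctions make it safe to report one's true target?} For quasi-linear bidders, Myerson's lemma \cite{Mye81} answers the corresponding question by a condition on the allocation and payment rules. We look for such a condition for auto-bidding, one that can be checked without computing any equilibrium.

\subsection{Our contributions}

We show that a single number decides the matter. Fix an advertiser's bids, and let each rival scale up its bids by some factor between $1$ and $\lambda$. The \emph{pass-through} $\kappa$ of the auction is the least exponent such that the advertiser's cost per acquisition always rises by a factor of at most $\lambda^{\kappa}$. FPA has $\kappa=0$, and SPA has $\kappa=1$.

All our results are in the model of Section~\ref{sec:prelim}. Bids are uniform, and multipliers have a cap, as in \cite{LT24}. Values are positive, and values and spends are continuous in the multipliers, so deterministic auctions are treated with a continuum of queries, as in \cite{AMP23}. The auctions are \emph{admissible} (Definition~\ref{def:adm}). Roughly, they are anonymous, scale-free and monotone, an overwhelming bid wins with probability close to one, and payments range from truthful to pay-your-bid.

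\paragraph{The characterization.}
For every admissible, non-degenerate auction, with the number of advertisers and the cap unrestricted,
\[
\text{RAIC}\iff\text{OAIC}\iff\kappa\le\tfrac12 .
\]
Non-degeneracy (Definition~\ref{def:nondeg}) is used only for necessity. It holds for every truthful admissible auction, and for every deterministic auction of Section~\ref{sec:examples} other than FPA.

Both directions hold in stronger forms. Sufficiency allows budgets as well as targets. If $\kappa<1/2$, the equilibrium is unique and the auction is even AIC (Theorem~\ref{thm:suff}). If $\kappa>1/2$, an arbitrarily small misreport can make \emph{every} equilibrium better than \emph{every} truthful one. When a low enough positive bid leaves the winner certain, as in deterministic auctions, the gain can be an arbitrarily large factor (Theorem~\ref{thm:nec}). Thus, among non-degenerate auctions, RAIC and OAIC can differ from AIC only at $\kappa=1/2$. They do differ there (Proposition~\ref{prop:boundary}).

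\paragraph{Consequences.}
Table~\ref{table:results} lists applications. For deterministic auctions with a continuous, monotone price between the two highest bids $b_{(2)}\le b_{(1)}$, the lowest incentive compatible price is the geometric mean $\sqrt{b_{(1)}b_{(2)}}$. Truthful auctions can be incentive compatible, but only by randomizing heavily: the probability of losing to a bid $z$ times smaller cannot be $o(z^{-1/2})$. This exponent is attained.

\begin{table}[t]
\caption{Summary of main results, for admissible auctions in the model of Section~\ref{sec:prelim}}
\label{table:results}
\centering
\begin{tabular}{lll}
\toprule
Auction & 2 advertisers & any number of advertisers\\
\midrule
non-degenerate, pass-through $\kappa$ & RAIC, OAIC & iff $\kappa\le1/2$ (Cor.~\ref{cor:main})\\
price $(1-\omega)b_{(1)}+\omega b_{(2)}$ or $b_{(1)}^{1-\omega}b_{(2)}^{\omega}$ & RAIC, OAIC & iff $\omega\le1/2$ (Thm.~\ref{thm:det})\\
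truthful, allocation $\propto b_i^{\gamma}$ & RAIC, OAIC & iff $\gamma\le1/2$ (Thm.~\ref{thm:truthful})\\
truthful, losing probability $o(z^{-1/2})$ & RAIC, OAIC & neither (Thm.~\ref{thm:truthful})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our techniques.}
The two-advertiser analysis of \cite{LZ25} rests on a total order of the allocations, which larger markets lack. We replace it by a family of cones. Because the auction is scale-free, $\kappa\le1/2$ implies that an advertiser whose multiplier moves the most sees its cost per acquisition move weakly in the same direction. This gives the boundary conditions for a fixed-point argument in the cone where the deviator moves the most.

For necessity, we know only that some market has pass-through above $1/2$ somewhere. From it we extract an \emph{amplifier}, a bidder whose response is larger than the changes it responds to. Copies of the amplifier form a circuit whose last bidder overreacts to the deviator. We weight the copies so that every equilibrium follows the circuit. Finally, we let the deviator compete with the last bidder. The difficulty is that these new queries must outweigh everything the deviator loses in driving the circuit, while being too small to disturb the circuit's smallest bidder. We achieve this with queries whose values are very lopsided, or by having the deviator drive the circuit only through bids that are sure to lose.

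\section{Related works}

Aggarwal, Badanidiyuru and Mehta \cite{ABM19} introduced the auto-bidding model and showed that uniform bidding is essentially optimal in truthful auctions. In other auctions it is a restriction on the agents, though a widely studied one \cite{CKP22}.

The closest works are \cite{LZ25} and \cite{AMP23}, whose incentive notions we use. For uniform bidding with many advertisers, the earlier positive results that we know of in this setting concern FPA. Its incentive compatibility was proved in \cite{AMP23}, building on Conitzer et al.\ \cite{CKP22}, and again by a market-equilibrium argument by Liu, Shen and Wang \cite{LSW26}. FPA is an instance of our case $\kappa=0$. On the negative side, Li and Tang \cite{LT24} give an SPA market in which an advertiser gains from a lower target along a particular transition between equilibria. Refuting RAIC or OAIC requires control of the extreme equilibria. The paper \cite{AMP23} also announces that no truthful, symmetric, scale-invariant auction is AIC. Remark~\ref{rem:amp} explains why that statement cannot cover sufficiently heavy-tailed allocation rules.

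Mechanisms that receive the advertisers' constraints directly are studied in \cite{BDM21,XZZ23}. Feng, Lucier and Slivkins \cite{FLS24} bound the welfare lost to strategic reports under first-price pacing. Mehta \cite{Meh22} uses randomized truthful auctions to improve efficiency.

Several of our tools have precedents. Building circuits out of bidders is familiar from hardness and simulation results for SPA \cite{CKK21,LT24,PPS24}, and \cite{PPS24} also examines the dynamics of mixtures of first and second price. Our circuits have to be built from an auction about which almost nothing is known. The uniqueness proof for $\kappa<1/2$ is a form of the classical dominant-diagonal argument \cite{McK60,GM80}. Proposition~\ref{prop:two} compares extreme fixed points in the manner of Milgrom and Roberts \cite{MR94}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Auctions.}
For every finite set $A$ of advertisers, an auction maps bids $b\in\bR_+^A$ to winning probabilities $\pi_i(b)$, with $\sum_i\pi_i(b)\le1$, and to expected payments $p_i(b)$. These maps are Borel measurable and anonymous. A bidder who bids zero receives nothing and can be deleted without affecting the others. We write $\pi(z,b)$ and $p(z,b)$ for the outcome of bidding $z$ against a single rival who bids $b$.

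\begin{definition}
\label{def:adm}
An auction is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item[(A1)] $\pi(\lambda b)=\pi(b)$ and $p(\lambda b)=\lambda p(b)$ for all $\lambda>0$.
\item[(A2)] $\pi_i$ is nonincreasing in each rival's bid.
\item[(A3)] $0\le p_i(b)\le b_i\pi_i(b)$.
\item[(A4)] If $b_i'>b_i$, then $p_i(b_i',b_{-i})-p_i(b)\ge b_i\,\bigl(\pi_i(b_i',b_{-i})-\pi_i(b)\bigr)$.
\item[(A5)] $\pi(z,1)\to1$ as $z\to\infty$.
\end{itemize}
\end{definition}

Condition (A4) says that a quasi-linear bidder never gains by overbidding. Truthful payments, pay-your-bid payments and their mixtures all satisfy it. By (A1) and (A2), $\pi_i$ is nondecreasing in $b_i$. By (A2) and (A5), a lone bidder wins surely. It pays a fixed fraction $\rho_0\in[0,1]$ of its bid. \emph{All auctions below are admissible.}

\begin{definition}
\label{def:nondeg}
Let $b^*=\sup\{b\ge0:\pi(1,b)=1\}$. The auction is \emph{non-degenerate} if $b^*=0$, or if $p(1,\cdot)$ is not constant on $(0,b^*)$.
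\end{definition}

In words, either every positive bid threatens the top bidder, or some bid that poses no threat still affects the price. Every truthful auction is non-degenerate. Indeed, if $b^*>0$, truthfulness makes $p(z,1)$ equal to a constant $c$ for $z>1/b^*$. We have $c>0$ by (A4), since $\pi(1,1)\le1/2$. Hence $p(1,b)=cb$ on $(0,b^*)$.

\paragraph{Background on auto-bidding.}
A query is a vector of values $v\in\bR_+^A$. Auto-bidder $i$ chooses a number $a_i\in\bR$, its log-multiplier, and bids $e^{a_i}v_i$ on every query. Write $e^av$ for the resulting bid vector. For a finite measure $Q$ on queries, the value and spend of advertiser $i$ are
\[
V_i^Q(a)=\int v_i\,\pi_i(e^av)\,dQ(v),\qquad P_i^Q(a)=\int p_i(e^av)\,dQ(v).
\]
We call $|Q|_i=\int v_i\,dQ$ the \emph{mass} of $i$. A \emph{block} is a measure with finite masses for which all $V_i^Q$ and $P_i^Q$ are continuous. It is \emph{smooth} if these functions are smooth. A \emph{market} is a block with $V_i^Q(a)>0$ for all $i$ and $a$. In a market we drop the superscript, and we write $C_i=P_i/V_i$ for the cost per acquisition.

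Positive combinations of blocks are blocks, and so are the following measures, provided their masses are finite.
\begin{itemize}
\item A \emph{solo query} of $i$, which has $v_i=1$ and all other values zero. Giving every advertiser a solo query of any positive weight turns a block into a market.
\item A measure with a density, or a two-advertiser measure in which one value equals $1$ and the logarithm of the other has a density. This follows from (A1) and the continuity of translation in $L^1$. The two-advertiser block is smooth if its density is smooth and compactly supported.
\item Any finite set of queries, if the auction is \emph{continuous}, meaning continuous on each set of bid vectors with a fixed support.
\end{itemize}

Conditions (A1), (A3) and (A4) give the following for every block:
\begin{gather}
V_i(a+t\one)=V_i(a),\qquad P_i(a+t\one)=e^tP_i(a),\qquad 0\le P_i(a)\le e^{a_i}V_i(a),\label{eq:hom}\\
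P_i(a_i',a_{-i})-P_i(a)\ \ge\ e^{a_i}\bigl(V_i(a_i',a_{-i})-V_i(a)\bigr)\ \ge\ 0\qquad\text{for }a_i'\ge a_i.\label{eq:marg}
\end{gather}
By \eqref{eq:marg}, $P_i-TV_i$ is nondecreasing in $a_i$ on the range $e^{a_i}\ge T$. Taking $T=C_i(a)$ shows that, in a market, $C_i$ is nondecreasing in $a_i$.

\subsection{Auto-bidder equilibrium}

An instance consists of a market, reported targets $T_i>0$, and a cap $M>1$ that restricts bidder $i$ to $e^{a_i}\le MT_i$. The \emph{load} of bidder $i$ is
\[
\ell_i(a)=\max\Bigl\{\frac{C_i(a)}{T_i},\ \frac{e^{a_i}}{MT_i}\Bigr\}.
\]
A profile $a$ is an \emph{equilibrium} if $\ell_i(a)=1$ for all $i$. That is, each bidder respects its target and its cap, and one of the two binds. This is the maximal-pacing condition of \cite{LT24}. It implies $T_i\le e^{a_i}\le MT_i$, so bids are undominated in the sense of \cite{LZ25}. In Theorem~\ref{thm:suff} only, we also allow budgets $B_i\in(0,\infty]$, which add a third term $P_i(a)/B_i$ to the maximum.

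In an equilibrium, each bidder maximizes its value subject to its target and cap. To see this, suppose $C_i(a)=T_i$ and some $a_i'>a_i$ gives more value. By continuity, some $a_i''\in(a_i,a_i')$ gives less value than $a_i'$. Since $e^{a_i''}>T_i$, applying \eqref{eq:marg} to both steps shows that $a_i'$ violates the target. Conversely, if $V_i$ is strictly increasing in $a_i$, every best response has load $1$. On such markets our equilibria are exactly the mutual best responses, which is the notion used in \cite{LZ25}.

We use the Poincar\'e--Miranda theorem \cite{Kul97}: a continuous map $F$ from a box in $\bR^n$ to $\bR^n$ has a zero if, for each $k$, $F_k\le0$ on one of the two faces orthogonal to the $k$-th axis and $F_k\ge0$ on the other. With or without budgets, $\ell_i(a)$ lies between two positive constant multiples of $e^{a_i}$. Applying the theorem to $(\ell_i-1)_i$ on a large cube shows that the set of equilibria is nonempty, and the same bounds show that it is compact.

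\subsection{Auto-bidding advertiser incentive compatibility}

Fix the reports of all advertisers other than $i$. Let $\Eq(T_i)$ be the set of equilibria when $i$ reports $T_i$. As in \cite{LZ25}, we consider only understatements, since an overstatement can violate the true constraint.

\begin{definition}[\cite{LZ25,AMP23}]
An auction is RAIC, OAIC or AIC if the corresponding inequality holds for every instance, every advertiser $i$ and every $T_i'<T_i$:
\[
\text{RAIC: }\min_{\Eq(T_i)}V_i\ge\min_{\Eq(T_i')}V_i,\qquad
\text{OAIC: }\max_{\Eq(T_i)}V_i\ge\max_{\Eq(T_i')}V_i,\qquad
\text{AIC: }\min_{\Eq(T_i)}V_i\ge\max_{\Eq(T_i')}V_i.
\]
\end{definition}

\begin{definition}
The \emph{pass-through} of an auction is the least $\kappa\ge0$ such that, in every market and for all $i$, $a$ and $t\ge0$,
\begin{equation}
\label{eq:pt}
C_i(a+d)\le e^{\kappa t}\,C_i(a)\qquad\text{whenever } d_i=0\text{ and } d\in[0,t]^A.
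\end{equation}
If there is no such number, we set $\kappa=\infty$.
\end{definition}

This definition involves no targets, caps or equilibria. For continuous auctions it can be tested on two queries (Proposition~\ref{prop:test}).

\section{RAIC and OAIC in general auctions}
\label{sec:main}

We begin with a warm-up. In our model, two advertisers are too few to distinguish between auctions.

\begin{proposition}
\label{prop:two}
On markets with two advertisers, every admissible auction satisfies the RAIC and OAIC inequalities.
\end{proposition}

\begin{proof}
Let $r=a_1-a_2$. By \eqref{eq:hom}, $\ell_i(a)=e^{a_i}f_i(r)/T_i$ for a continuous function $f_i$ with values in $[1/M,1]$. Equilibria therefore correspond to the solutions of
\[
r+\log f_1(r)-\log f_2(r)=\log(T_1/T_2).
\]
The left side is continuous and tends to $\pm\infty$ with $r$. By the intermediate value theorem, the smallest and the largest solution both increase with $T_1$. Finally, $V_1$ is a nondecreasing function of $r$.
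\end{proof}

\subsection{Pass-through at most one half}

\begin{lemma}
\label{lem:dom}
Suppose $\kappa\le1/2$. If $d_i=\|d\|_\infty=t$, then $V_i(a+d)\ge V_i(a)$ and $\ell_i(a+d)\ge e^{(1-2\kappa)t}\ell_i(a)$, with or without budgets.
\end{lemma}

\begin{proof}
We pass from $a+d$ to $a+t\one$ by adding $t\one-d$. This vector lies in $[0,2t]^A$ and vanishes in coordinate $i$. By \eqref{eq:hom}, (A2) and \eqref{eq:pt},
\[
V_i(a)=V_i(a+t\one)\le V_i(a+d),\qquad e^tC_i(a)=C_i(a+t\one)\le e^{2\kappa t}C_i(a+d).
\]
Hence each of $C_i$, $P_i=C_iV_i$ and $e^{a_i}$ grows by a factor of at least $e^{(1-2\kappa)t}$.
\end{proof}

\begin{theorem}
\label{thm:suff}
Consider an admissible auction, and allow advertisers to understate targets, budgets or both.
\begin{enumerate}
\item If $\kappa\le1/2$, the auction is RAIC and OAIC.
\item If $\kappa<1/2$, every instance has a unique equilibrium and the auction is AIC. Moreover, in any group of advertisers who understate together, some member does not gain.
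\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell$ be the loads under the true reports and $\ell'$ the loads under the understated ones. Then $\ell'_k\ge\ell_k$ for all $k$, with equality if $k$ reports truthfully.

\emph{Part 1.} Let $i$ be the deviator, and let $a$ be any truthful equilibrium. For $t\in[0,D]$ and $u\in[-1,1]^{A\setminus\{i\}}$, define the profile $y=y(t,u)$ by
\[
y_i=a_i-t,\qquad y_k=a_k+tu_k\quad(k\ne i).
\]
Note that $\|y-a\|_\infty=t$. On the face $u_k=1$, Lemma~\ref{lem:dom} gives $\ell_k(y)\ge\ell_k(a)=1$. On the face $u_k=-1$, the lemma with $a$ and $y$ exchanged gives $\ell_k(y)\le1$. On the face $t=0$ we have $\ell_i'(y)\ge\ell_i(a)=1$. On the face $t=D$ we have $\ell_i'(y)\le1$ if $D$ is large.

By Poincar\'e--Miranda, some $y(t,u)$ is an equilibrium after the misreport. Lemma~\ref{lem:dom} gives $V_i(y)\le V_i(a)$, which proves RAIC.

For OAIC, let $a$ be any equilibrium after the misreport, and put $y_i=a_i+t$ instead. The faces $u_k=\pm1$ behave as before. We have $\ell_i(y)\le1$ at $t=0$, and $\ell_i(y)\ge1$ at $t=D$ because of the cap. So some $y(t,u)$ is a truthful equilibrium, and $V_i(y)\ge V_i(a)$.

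\emph{Part 2.} Let $a$ be an equilibrium for $\ell$ and $a'$ an equilibrium for $\ell'$. Suppose $a\ne a'$, and choose $i$ to maximize $|a_i-a_i'|$. If $a_i'>a_i$, then $\ell_i'(a')\ge\ell_i(a')>\ell_i(a)=1$ by Lemma~\ref{lem:dom}, which is impossible. So $a_i'<a_i$, and the lemma gives
\[
V_i(a')\le V_i(a),\qquad \ell_i(a')<1=\ell_i'(a').
\]
Thus $i$ has changed its report and has not gained. If nobody changed their report, this is a contradiction, which proves uniqueness.
\end{proof}

\subsection{Pass-through above one half}

\begin{theorem}
\label{thm:nec}
Consider an admissible, non-degenerate auction with $\kappa>1/2$. There are $n$ and $M_0$, depending only on the auction, with the following property. For every cap $M\ge M_0$ there are a market with $n$ advertisers, targets $(T_i)$ and a report $T_1'<T_1$ such that
\begin{equation}
\label{eq:fail}
\min_{\Eq(T_1')}V_1>\max_{\Eq(T_1)}V_1 .
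\end{equation}
The ratio $T_1'/T_1$ can be taken arbitrarily close to $1$. If $b^*>0$, the left side of \eqref{eq:fail} can at the same time be made to exceed the right side by any given factor.
\end{theorem}

Fix such an auction for the rest of this subsection, and write $\partial_k=\partial/\partial a_k$. We prepare the proof with four lemmas. The first produces the amplifier.

\begin{lemma}
\label{lem:amp}
There is a smooth market on advertisers $0,1,\dots,N$ with $C_0(0)\in(0,1)$ in which the elasticities $J_k=\partial_k\log C_0(0)$ satisfy
\[
J_+>\tfrac12\quad\text{and}\quad 0<J_0<J_++J_-,\qquad\text{where } J_\pm=\sum_{k\ge1}\max\{\pm J_k,0\}.
\]
\end{lemma}

\begin{proof}
Since $\kappa>1/2$, there are a market, an advertiser (named $0$), a profile $a$, a direction $d\in[0,1]^A$ with $d_0=0$, and $t>0$ such that $C_0(a+td)>e^{t/2}C_0(a)$.

Multiply the values coordinatewise by $e^{\xi}$, where $\xi$ is independent of the query and has a smooth density supported near $0$. The new value and spend functions are $\bE[e^{\xi_i}V_i(a+\xi)]$ and $\bE[P_i(a+\xi)]$. They are smooth, and the strict inequality persists if the support is small.

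By the mean value theorem applied to $\tau\mapsto e^{-\tau/2}C_0(a+\tau d)$, there is a profile $\bar a$ at which $\sum_kd_k\partial_kC_0>C_0/2$. Replacing every query $v$ by $e^{\bar a}v$, we may assume $\bar a=0$. On the hyperplane $a_0=0$ we have $0\le C_0\le1$, and the derivative of $C_0$ at $0$ in direction $d$ is positive. Hence $\theta:=C_0(0)$ lies in $(0,1)$, and $J_+>1/2$.

It remains to make $J_0$ positive. Take a two-advertiser block with $v_0=1$ in which $\log v_1$ has a smooth, compactly supported density. By (A5) and $\pi(z,1)+\pi(1,z)\le1$, the value of advertiser $0$ in this block rises from $0$ to $1$ as $a_0$ runs over $\bR$. After shifting the density, we may assume that its derivative at $a=0$ is positive. Add a multiple of this block, small enough to preserve $\theta\in(0,1)$ and $J_+>1/2$. Now $\partial_0V_0(0)>0$, and \eqref{eq:marg} gives
\[
V_0\,\partial_0C_0=\partial_0P_0-\theta\,\partial_0V_0\ge(1-\theta)\,\partial_0V_0>0\qquad\text{at }a=0.
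\]
Finally, $\sum_{k\ge0}J_k=1$ by \eqref{eq:hom}, so $J_0=1-J_++J_-<J_++J_-$.
\end{proof}

A \emph{circuit} consists of advertiser $1$ (the \emph{deviator}), a set of \emph{anchors}, and a sequence of \emph{gates} $g_1,\dots,g_K$. Each gate $g$ has a target $T_g\in(0,1)$ and a smooth block $Q_g$. This block involves only $g$, the deviator, the anchors and earlier gates. We require that the \emph{excess} $\sigma_g=P_g^{Q_g}-T_gV_g^{Q_g}$ satisfies
\[
\sigma_g(0)=0,\qquad \partial_g\sigma_g(0)>0,\qquad\text{and that } V_g^{Q_g}(0)>0 .
\]
Applying the implicit function theorem gate by gate gives a smooth curve of profiles $h(s)$, for $s$ near $0$, such that
\[
h(0)=0,\qquad h_1(s)=s,\qquad h_k(s)=0\text{ for anchors }k,\qquad \sigma_g(h(s))=0\text{ for gates }g.
\]
We call $h_k'(0)$ the \emph{slope} of advertiser $k$.

\begin{lemma}
\label{lem:circuit}
There is a circuit whose last gate $L$ has slope greater than $5$. If $b^*>0$, it can be chosen so that the deviator wins nothing from any block $Q_g$ when $a$ is near $0$.
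\end{lemma}

\begin{proof}
We first build a gate $g$ with nonzero slope, which we call a \emph{sensor}.

If $b^*=0$, take the market of Lemma~\ref{lem:amp}. Put $g$ in role $0$ with target $C_0(0)$, the deviator in a role $k\ge1$ with $J_k>0$, and anchors in the other roles. The slope of $g$ is $-J_k/J_0\ne0$.

If $b^*>0$, then $p(1,\cdot)$ is not constant on $(0,b^*)$. It is not almost everywhere constant either, because $p(1,b)/b=p(1/b,1)$ is monotone in $b$. So there is a smooth density $\psi$, compactly supported in $(-\infty,\log b^*)$, with $\int\psi'(\tau)\,p(1,e^\tau)\,d\tau\ne0$. Consider the block in which $v_g=1$ and $\log v_1$ has density $\psi$. Near $a=0$, bidder $g$ wins all of it, and
\[
\partial_1P_g(0)=-\int\psi'(\tau)\,p(1,e^\tau)\,d\tau\ne0 .
\]
Let $Q_g$ be the market of Lemma~\ref{lem:amp}, with $g$ in role $0$ and anchors in all other roles, plus a small multiple of this block. Let $T_g$ be the resulting cost per acquisition of $g$ at $a=0$. Then $\partial_g\sigma_g(0)>0$ and $\partial_1\sigma_g(0)\ne0$, so the slope of $g$ is nonzero.

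Now consider all circuits in which the deviator appears only in the blocks of sensors. Let $S$ be the set of slopes of their anchors and gates. It contains $0$ and a nonzero number. We claim that
\begin{equation}
\label{eq:closure}
x,x'\in S\quad\Longrightarrow\quad \frac{J_-x-J_+x'}{J_0}\in S .
\end{equation}
Indeed, copies of circuits that share only the deviator supply as many distinct advertisers of slopes $x$ and $x'$ as we need. Append a gate whose block is the market of Lemma~\ref{lem:amp}. Fill the rival roles having $J_k>0$ with advertisers of slope $x'$, and the other rival roles with advertisers of slope $x$. Implicit differentiation gives \eqref{eq:closure}.

Applying \eqref{eq:closure} to $(x,x')$ and to $(x',x)$ gives two elements of $S$ at distance $\frac{J_++J_-}{J_0}|x-x'|$. The factor exceeds $1$, so $S$ is unbounded. If $S$ is unbounded below, then \eqref{eq:closure} with $x=0$ shows that it is also unbounded above. Take a gate of slope greater than $5$ and discard the later gates.
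\end{proof}

Fix this circuit and let $M_0=3/\min_gT_g$. Fix a cap $M\ge M_0$. Take any $\delta\in(0,1/2)$ small enough that, for all $|s|\le\delta$, the profile $h(s)$ is defined and
\[
\|h(s)\|_\infty\le1,\qquad h_L'(s)\ge5,\qquad \partial_g\sigma_g(h(s))>0\ \text{ and }\ V_g^{Q_g}(h(s))>0\ \text{ for all gates } g.
\]
Then $T_g\le e^{h_g(s)}<MT_g$, where the first inequality follows from \eqref{eq:hom}. Also,
\begin{equation}
\label{eq:over}
h_L(s)\ge s\ \text{ for } s\in[0,\delta],\qquad h_L(s)\le s-2\delta\ \text{ for } s\in[-\delta,-\delta/2].
\end{equation}

The next lemma controls all equilibria, including any that might lie far from $h$.

\begin{lemma}
\label{lem:track}
There are weights $w_g>0$ and a number $\varepsilon\in(0,\delta/8]$ with the following property. Let $Q^\circ$ be $\sum_gw_gQ_g$ plus one solo query for each gate. Let $R$ be any block involving only the deviator, the anchors and $L$, such that $Q^\circ+R$ is a market. Suppose the gates report their targets $T_g$. Let $a$ be an equilibrium with $|a_1|\le\delta$ and with $|a_k|\le\varepsilon$ for all anchors $k$. Then $|a_g-h_g(a_1)|<\delta/8$ for all gates $g\ne L$. Moreover, for every $t$ with $V_L^R(t,a_{-L})\le1$,
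\[
t\ge h_L(a_1)+\delta/8\ \Longrightarrow\ a_L<t,\qquad\qquad t\le h_L(a_1)-\delta/8\ \Longrightarrow\ a_L>t .
\]
\end{lemma}

\begin{proof}
We choose tolerances $\delta/8\ge\eta_K\ge\dots\ge\eta_0>0$ and weights in reverse order of the gates. Take $\eta_K$ so small that every $\partial_g\sigma_g$ is positive within distance $\eta_K$ of the curve $h([-\delta,\delta])$.

Suppose $\eta_j$ has been chosen, and let $g=g_j$. Moving coordinate $g$ of $h(s)$ by $\pm\eta_j$ gives $\sigma_g$ the sign $\pm$. By compactness, there are $c_j>0$ and $\eta_{j-1}\le\eta_j$ such that
\begin{equation}
\label{eq:margin}
\pm\,\sigma_g\bigl(h_g(a_1)\pm\eta_j,\ a_{-g}\bigr)\ge c_j
\end{equation}
whenever $|a_1|\le\delta$ and $|a_k-h_k(a_1)|\le\eta_{j-1}$ for all anchors and earlier gates $k$. Choose $w_g$ so that
\[
w_gc_j>3m_g,\qquad\text{where } m_g=2+\sum_{g'\text{ later than }g}w_{g'}\,|Q_{g'}|_g .
\]
Finally, set $\varepsilon=\eta_0$.

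Now let $a$ be an equilibrium as in the statement. We proceed by induction on $j$, assuming that each gate $g_l$ with $l<j$ is within $\eta_l$ of $h_{g_l}(a_1)$. Let $g=g_j$, and take any $t$ with $V_g^R(t,a_{-g})\le1$. At the profile $(t,a_{-g})$, bidder $g$ obtains value at most $m_g$ outside the block $w_gQ_g$. By \eqref{eq:hom}, those queries contribute between $-m_g$ and $e^tm_g$ to $P_g-T_gV_g$. Recall also that $\sigma_g$ is nondecreasing in coordinate $g$ from $\log T_g$ onwards.

Suppose $t\ge h_g(a_1)+\eta_j$. By \eqref{eq:margin}, $P_g-T_gV_g\ge w_gc_j-m_g>0$ at $(t,a_{-g})$. Since $C_g$ is nondecreasing in $a_g$, it follows that $a_g<t$.

Suppose $t\le h_g(a_1)-\eta_j$. If $t<\log T_g$, then $a_g>t$ because equilibrium bids are undominated. Otherwise \eqref{eq:margin} gives $P_g-T_gV_g\le-w_gc_j+3m_g<0$ at $(t,a_{-g})$. Also $e^t<MT_g$. So the load of $g$ is below $1$ at $t$ and at every smaller log-multiplier, and again $a_g>t$.

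For $g=L$, these are the implications claimed. For $g\ne L$ we have $V_g^R=0$, so we may take $t=h_g(a_1)\pm\eta_j$, which completes the induction step.
\end{proof}

To hold the anchors in place we use solo queries. Let $\rho=\max\{\rho_0,1/M\}$.

\begin{lemma}
\label{lem:pin}
Suppose advertiser $i$ has a solo query of weight $W$, and mass $m$ in the rest of the market. Then $|T_ie^{-a_i}-\rho|\le m/W$ in every equilibrium.
\end{lemma}

\begin{proof}
In equilibrium, $T_ie^{-a_i}=\max\{C_i(a)e^{-a_i},1/M\}$. The number $C_i(a)e^{-a_i}$ is a weighted average of $\rho_0$, with weight $W$, and a number in $[0,1]$, with weight at most $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We construct a block $R$ and use the market $Q^\circ+R$. Every anchor has target $\rho$. After everything else has been chosen, we give each anchor a solo query so heavy that $|a_k|\le\varepsilon$ in every equilibrium (Lemma~\ref{lem:pin}). Write $r=a_1-a_L$.

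\paragraph{Case 1: $b^*=0$.}
Let $y(\tau)=1-\pi(e^\tau,1)$ and $Y(u)=\int_u^{u+1}y(\tau)\,d\tau$. Both functions are positive and nonincreasing, and they tend to $0$ at $+\infty$. For a number $u$ to be chosen, put into $R$ a \emph{feedback block} of weight $w=1/Y(u+\delta/2)$, in which $v_L=1$ and $\log v_1$ is uniform on $[u,u+1]$.

From this block $L$ obtains value at most $wY(u+r)$, which is at most $1$ when $r\ge\delta/2$. The deviator obtains
\[
F(r)=w\int_u^{u+1}e^\tau\bigl(1-y(\tau+r)\bigr)\,d\tau .
\]
The function $F$ is nondecreasing, and
\begin{equation}
\label{eq:gain}
F(\delta)-F(\delta/2)\ \ge\ e^u\Bigl(1-\frac{Y(u+\delta)}{Y(u+\delta/2)}\Bigr).
\end{equation}
The right side is unbounded in $u$. Otherwise the numbers $Y_j=Y(j\delta/2)$, $j\ge1$, would satisfy $\sum_j(1-Y_{j+1}/Y_j)<\infty$. They would then have a positive limit, contradicting $Y\to0$. Choose $u$ so that $F(\delta)-F(\delta/2)>|Q^\circ|_1$. This is possible because $Q^\circ$ does not depend on $u$.

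Let $T_1=\rho e^{\delta/2}$ and $T_1'=\rho e^{-3\delta/4}$. By Lemma~\ref{lem:pin}, we can give the deviator a solo query of weight $W$ so large that $a_1\in[0,\delta]$ on $\Eq(T_1)$ and $a_1\in[-\delta,-\delta/2]$ on $\Eq(T_1')$.

For $a\in\Eq(T_1)$, apply Lemma~\ref{lem:track} with $t=a_1-\delta/2$. By \eqref{eq:over}, $t\le h_L(a_1)-\delta/2$, so $r<\delta/2$. For $a\in\Eq(T_1')$, apply it with $t=a_1-\delta$. By \eqref{eq:over}, $t\ge h_L(a_1)+\delta$, so $r>\delta$. In both applications $a_1-t\ge\delta/2$, so $V_L^R(t,a_{-L})\le1$ as required. Therefore
\[
\max_{\Eq(T_1)}V_1\ \le\ W+|Q^\circ|_1+F(\delta/2)\ <\ W+F(\delta)\ \le\ \min_{\Eq(T_1')}V_1 .
\]

\paragraph{Case 2: $b^*>0$.}
The number $u_0=\sup\{u:\pi(e^u,1)=0\}$ is now finite. For an advertiser $k$ and $c\in\bR$, let $Z_k(c)$ be the block of weight one in which $v_1=1$ and $\log v_k$ is uniform on $[c-u_0,\,c-u_0+1]$. The deviator's value from this block is $\beta(a_1-a_k-c)$, for a fixed nondecreasing function $\beta\le1$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. By \eqref{eq:marg}, the deviator pays at least $e^{a_k+c}$ per unit of this value.

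Let $T_1=1$ and $T_1'=e^{-\delta}$. Fix an anchor $k$; one exists because the sensors use anchors. Besides the anchors' solo queries, $R$ consists of
\[
\underbrace{w\,Z_L(\delta/4)}_{\text{feedback}}\ +\ \underbrace{W\,Z_k(\delta/2)}_{\text{wall}}\ +\ \underbrace{\zeta\,Z_k(-3\delta/4)}_{\text{brake}}
\]
and a solo query of weight $\zeta^2$ for the deviator. Here $w>0$ is small enough that $|R|_L\le1$, and $\zeta\in(0,1)$ will tend to $0$.

The wall costs the deviator at least $e^{\delta/4}$ per unit of value, and at $a_1=\delta$ it supplies value at least $W\beta(\delta/4)$. The deviator's mass in the other blocks is at most $|Q^\circ|_1+w+2$. We can thus choose $W$, independently of $\zeta$, so that $C_1(\delta,a_{-1})>1$ whenever $|a_k|\le\varepsilon$. Under either report, every equilibrium then has $-\delta\le a_1<\delta$. By Lemma~\ref{lem:track}, all gates, including $L$, are within $\delta/8$ of $h(a_1)$. If $\delta$ was taken small enough, Lemma~\ref{lem:circuit} now shows that the deviator wins nothing from $Q^\circ$.

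Let $a\in\Eq(T_1)$. Then $a_1\ge0$, so $r\le\delta/8$ by \eqref{eq:over}, and the deviator wins nothing from the feedback block. Its value from the wall is at most $e^{-\delta/4}P_1\le e^{-\delta/4}V_1$, and its remaining value is at most $2\zeta$. Hence
\[
V_1(a)\le\frac{2\zeta}{1-e^{-\delta/4}} .
\]

Let $a\in\Eq(T_1')$, and suppose that $r<\delta/2$. By \eqref{eq:over}, $a_1\le-\delta/2$ would give $r\ge2\delta-\delta/8$. So $a_1>-\delta/2$, and therefore $a_L>-\delta$. The feedback block, the wall and the brake then each cost at least $e^{-7\delta/8}$ per unit of value. The brake supplies value at least $\zeta\beta(\delta/8)$. Thus
\[
P_1-T_1'V_1\ \ge\ \bigl(e^{-7\delta/8}-e^{-\delta}\bigr)\,\zeta\,\beta(\delta/8)-\zeta^2 .
\]
For small $\zeta$ this is positive, a contradiction. Hence $r\ge\delta/2$ and $V_1(a)\ge w\beta(\delta/4)$. This bound does not depend on $\zeta$, so the ratio of the two sides of \eqref{eq:fail} tends to infinity as $\zeta\to0$.

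\medskip
In both cases the advertisers are those of the fixed circuit, and $\delta$ can be arbitrarily small.
\end{proof}

Inequality \eqref{eq:fail} contradicts each of RAIC, OAIC and AIC. Together with Theorem~\ref{thm:suff}, this gives the characterization.

\begin{corollary}
\label{cor:main}
For an admissible, non-degenerate auction, RAIC, OAIC and $\kappa\le1/2$ are equivalent.
\end{corollary}

\begin{remark}[Best-response equilibria]
Inequality \eqref{eq:fail} is strict, and equilibria lie in a compact box on which the loads are continuous. It therefore survives the addition of any block with a small enough weight. For each $i$, add a light two-advertiser block in which $v_i=1$ and the rival's log-value is Gaussian. This makes $V_i$ strictly increasing in $a_i$. Corollary~\ref{cor:main} thus also holds when equilibria are defined as mutual best responses, over the markets in which a higher multiplier always buys strictly more value.
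\end{remark}

\begin{remark}[The cap]
\label{rem:cap}
Suppose $p_i(b)\ge c\,b_i\pi_i(b)$ for some $c>0$. Then $C_i\ge ce^{a_i}$, so a cap $M>1/c$ never binds. For such auctions, Corollary~\ref{cor:main} holds with no cap at all. This covers every payment rule with a positive pay-your-bid share.
\end{remark}

\section{RAIC and OAIC in deterministic and truthful auctions}
\label{sec:examples}

We first show that, for continuous auctions, pass-through is a condition on two queries.

\begin{proposition}
\label{prop:test}
Let $k\ge0$. A continuous admissible auction has $\kappa\le k$ if and only if every block with at most two queries satisfies
\[
P_i(a+d)\,V_i(a)\le e^{kt}\,P_i(a)\,V_i(a+d)\qquad\text{whenever }d_i=0\text{ and }d\in[0,t]^A .
\]
\end{proposition}

\begin{proof}
If $\kappa\le k$, add solo queries to the block, apply \eqref{eq:pt}, and let their weight tend to $0$.

Conversely, suppose a market $Q$ has $C_i(a+d)>e^{kt}T$, where $T=C_i(a)$. Define
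\[
\Phi(v)=\Bigl(p_i(e^av)-Tv_i\pi_i(e^av),\ \ p_i(e^{a+d}v)-e^{kt}Tv_i\pi_i(e^{a+d}v)\Bigr)\in\bR^2 .
\]
The vector $\int\Phi\,dQ$ has first coordinate zero and second coordinate positive. It lies in the convex cone generated by the range of $\Phi$. By Carath\'eodory's theorem, it is a nonnegative combination of two values of $\Phi$. The corresponding two-query block has $P_i(a)=TV_i(a)$ and $P_i(a+d)>e^{kt}TV_i(a+d)$. The latter forces $V_i(a)\ge V_i(a+d)>0$, so this block violates the inequality.
\end{proof}

\paragraph{Deterministic auctions.}
A \emph{price rule} is a function $f(z;c)$ of the winning bid $z>0$ and the vector $c$ of rival bids, defined for $\max c\le z$. It is symmetric in $c$ and ignores zero bids. We require it to be continuous, homogeneous of degree one and nondecreasing in every argument, with $\max c\le f(z;c)\le z$. In the associated auction the highest bidder wins and pays $f$, and ties are broken uniformly. This auction is admissible and has $b^*=1$.

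\begin{theorem}
\label{thm:det}
The pass-through of the auction with price rule $f$ is the least $k\ge0$ such that
\begin{equation}
\label{eq:f}
f(z;c')\le\lambda^kf(z;c)\qquad\text{whenever }\lambda\ge1,\ c\le c'\le\lambda c\text{ and }\max c'\le z,
\end{equation}
or $\infty$ if there is none. The auction is RAIC, or equivalently OAIC, if and only if \eqref{eq:f} holds with $k=1/2$. In particular:
\begin{enumerate}
\item For $\omega\in[0,1]$, the prices $(1-\omega)b_{(1)}+\omega b_{(2)}$ and $b_{(1)}^{1-\omega}b_{(2)}^{\omega}$ are RAIC or OAIC exactly when $\omega\le1/2$.
\item The geometric mean $\sqrt{b_{(1)}b_{(2)}}$ is the pointwise smallest price rule that is RAIC or OAIC.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:f}. Consider a change from $a$ to $a+d$ as in \eqref{eq:pt}, let $\lambda=e^t$, and mark the new quantities with primes. On a query that $i$ wins with positive probability before the change, let $z$ be its bid. Let $\hat c$ be the new rival bids, truncated at $z$. Then $f(z;\hat c)\le\lambda^kf(z;c)$. If $i$ still wins with positive probability, then $f(z;\hat c)$ is the new price. If its winning probability has fallen, then $\max\hat c=z$, so $f(z;\hat c)=z$. Integrating over the old allocation gives
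\[
\lambda^kP_i\ \ge\ P_i'+e^{a_i}(V_i-V_i')\ \ge\ C_i'V_i'+C_i'(V_i-V_i')\ =\ C_i'V_i .
\]
Hence $\kappa\le k$.

Conversely, take $c\le c'\le\lambda c$ with $\max c'<z$. Spread the positive coordinates of the query $(z,c)$ over a small neighborhood, add light solo queries, and apply \eqref{eq:pt}. In the limit we obtain \eqref{eq:f} with $k=\kappa$. Continuity extends it to $\max c'=z$.

If the auction is degenerate, continuity gives $f(1;0)=f(1;1)=1$. Monotonicity then makes it FPA, which has $\kappa=0$. So the equivalence follows from Theorem~\ref{thm:suff} and Corollary~\ref{cor:main}.

For both rules in item 1, the largest elasticity of the price in $b_{(2)}$ over $b_{(2)}\le b_{(1)}$ is $\omega$. For item 2, we may assume $b_{(2)}>0$. Taking $\lambda=b_{(1)}/b_{(2)}$ and $c'=\lambda c$ in \eqref{eq:f} gives $b_{(1)}\le\sqrt\lambda\,f$.
\end{proof}

The geometric mean also separates the notions of \cite{LZ25} from AIC.

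\begin{proposition}
\label{prop:boundary}
The auction with price $\sqrt{b_{(1)}b_{(2)}}$ is RAIC and OAIC, but not AIC.
\end{proposition}

\begin{proof}
Only the last claim is new. Take four advertisers, each with a solo query, which is free in this auction. For $(i,k)=(1,2),(2,1),(3,1)$, add a block with $v_i=1$ and $\log v_k$ uniform on $[-2,-1]$. Near $a=0$, bidder $i$ wins all of it and pays a constant times $e^{(a_i+a_k)/2}$. Add a light block with $v_3=1$ and $\log v_4$ uniform on $[-1,1]$. Set $T_i=C_i(0)$ for $i\le3$, take $M$ large, and set $T_4=1/M$. Make the solo query of bidder $4$ so heavy that it stays at its cap, $a_4=0$.

Near $0$, the equilibrium conditions of bidders $1$ and $2$ both read $a_1+a_2=0$. Since $\partial_1C_3$ and $\partial_3C_3$ are positive, the condition of bidder $3$ determines $a_3$ as a continuous function of $(a_1,T_3)$ that is strictly decreasing in $a_1$. Locally $V_3$ depends only on $a_3$, and it is strictly increasing. So, after a small enough understatement of $T_3$, an equilibrium with $a_1<0$ gives advertiser $3$ more than the truthful equilibrium $a=0$.
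\end{proof}

\paragraph{Truthful auctions.}
A truthful auction has payments $p_i(b)=b_i\pi_i(b)-\int_0^{b_i}\pi_i(z,b_{-i})\,dz$ \cite{Mye81}. For $\gamma>0$, the \emph{$\gamma$-power auction} is the truthful auction with $\pi_i(b)=b_i^\gamma/\sum_kb_k^\gamma$. It is admissible and continuous. Every finite set of queries in which each advertiser values something is a market for it.

\begin{theorem}
\label{thm:truthful}
\begin{enumerate}
\item If a truthful admissible auction is RAIC or OAIC, then $\int_0^z(1-\pi(\tau,1))\,d\tau=\Omega(\sqrt z)$ as $z\to\infty$. In particular, $1-\pi(z,1)$ is not $o(z^{-1/2})$.
\item The $\gamma$-power auction has $\kappa=\gamma$ for $\gamma<1$, and $\kappa\ge1$ for $\gamma\ge1$. It is RAIC or OAIC if and only if $\gamma\le1/2$, and it is AIC if $\gamma<1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Suppose $\kappa<\infty$. By \eqref{eq:pt} and (A2), raising rival bids by a factor $z\ge1$ raises $P_i=C_iV_i$ by a factor of at most $z^\kappa$. Adding solo queries of vanishing weight shows that this bound on $P_i$ holds in every block.

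By (A4) and (A5), there is $z_0$ with $p(z_0,1)>0$. Take the block with $v_2=1$ and $v_1$ uniform on $[z_0,2z_0]$. Then
\[
z\,p(z_0,1)\ \le\ P_1(\log z,\log z)\ \le\ z^\kappa P_1(\log z,0)\ \le\ z^\kappa\,p(2z_0z,1).
\]
Together with the payment formula, this gives
\[
\int_0^z\bigl(1-\pi(\tau,1)\bigr)\,d\tau\ \ge\ p(z,1)\ =\ \Omega(z^{1-\kappa}).
\]
Part 1 now follows from Corollary~\ref{cor:main}. In the $\gamma$-power auction, $1-\pi(\tau,1)\le\min\{1,\tau^{-\gamma}\}$, so $\kappa\ge\min\{\gamma,1\}$.

\emph{Upper bound for $\gamma<1$.} Fix bidder $i$ and a contested query, meaning one on which $i$ and at least one rival have positive values. Let $z$ be the bid of $i$, and let $B=(\sum_{k\ne i}b_k^\gamma)^{1/\gamma}$. Then
\[
\pi=\frac{z^\gamma}{z^\gamma+B^\gamma},\qquad \phi(z):=z\frac{\partial\pi}{\partial z}=\gamma\pi(1-\pi),\qquad p=\int_0^z\phi(\tau)\,d\tau .
\]
Let $q=p/(z\pi)$ be the price as a fraction of the bid. Let $\xi=z\phi(z)/p$ be the elasticity of $p$ in $z$. Note that $q\xi=\gamma(1-\pi)$.

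The derivative of $\log\phi$ in $\log z$ is $\gamma(1-2\pi)$, which is decreasing. Hence $\phi(\tau)\le\phi(z)(\tau/z)^{\gamma(1-2\pi)}$, with $\pi$ evaluated at $z$. Integrating over $\tau\in(0,z)$ gives
\[
\xi\ \ge\ 1+\gamma(1-2\pi)\ =\ 1-\gamma+2q\xi .
\]
It follows that
\begin{equation}
\label{eq:power}
\xi\ge\frac{1-\gamma}{1-q}\qquad\text{and}\qquad q\le\frac{\gamma(1-\pi)}{1-\gamma+2\gamma(1-\pi)}\le\frac{\gamma}{1+\gamma}<\gamma .
\end{equation}

Now take a market in which $i$ has contested queries; otherwise $C_i\equiv0$. Let $\theta=C_ie^{-a_i}$, and let $\bE$ average over the contested queries in proportion to the payments of $i$. Then $\bE[1/q]\le e^{a_i}V_i/P_i=1/\theta$. Jensen's inequality gives first $\bE[q]\ge\theta$, and then $\bE[1/(1-q)]\ge1/(1-\theta)$.

Move $a$ in a direction $d\in[0,1]^A$ with $d_i=0$. On each contested query, $\log B$ grows at some rate $\nu\in[0,1]$. By (A1), $p$ changes at rate $\nu p(1-\xi)$, and $z\pi$ changes at rate $-\nu p\xi$. These rates are at most $z$ in absolute value, so we may differentiate under the integral. The rate of change of $\log C_i$ is
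\[
\bE\bigl[\nu\,(1-(1-\theta)\xi)\bigr]\ \le\ \bE\Bigl[1-\frac{(1-\theta)(1-\gamma)}{1-q}\Bigr]\ \le\ \gamma .
\]
The first inequality uses both parts of \eqref{eq:power}: the first bounds $\xi$, and the second makes the middle integrand nonnegative, so that $\nu$ can be replaced by $1$. Integrating along $d$ gives $\kappa\le\gamma$. The incentive claims follow from Theorem~\ref{thm:suff} and Corollary~\ref{cor:main}.
\end{proof}

\begin{remark}
\label{rem:amp}
For $\gamma<1/2$, the $\gamma$-power auction is truthful, symmetric, scale-invariant and AIC. The cap is not responsible, since the comparison of equilibria in Part 2 of Theorem~\ref{thm:suff} remains valid when the cap term is removed from the load. The impossibility announced in \cite{AMP23} therefore cannot extend to these rules, at least for understatements and equilibria with finite positive multipliers. In our model, Theorem~\ref{thm:truthful} proves the stronger failure of RAIC and OAIC for all admissible truthful rules with tails $o(z^{-1/2})$.
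\end{remark}

\section{Discussion and future work}

Under uniform bidding, and within the class studied here, the risk-averse and the optimistic advertiser ask the same thing of an auction: rivals' bids must pass through to its cost per acquisition at a rate of at most one half. A platform can achieve this by tying the price to the winner's own bid, or by keeping the auction truthful and randomizing enough.

Three questions remain within the model. First, we do not know whether $\kappa\le1/2$ is necessary for degenerate auctions. Second, when a lone bidder pays nothing, our counterexamples hold the anchors at the cap, and in Case 1 the deviator as well. An arbitrarily small pay-your-bid share removes the need for a cap (Remark~\ref{rem:cap}), but we have not proved necessity for exactly truthful auctions without one. Third, the number of advertisers in Theorem~\ref{thm:nec} depends on the auction. Proposition~\ref{prop:two} shows that it must be at least three, and it would be interesting to know whether a universal bound exists.

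Our results do not cover non-uniform bidding in non-truthful auctions. Nor do they cover finite markets with a discontinuous auction and a fixed tie-breaking rule, which is the setting of the theorems in \cite{LZ25}. Finally, the characterization turns a design problem about equilibria into one about allocation rules: which truthful auction with pass-through at most $1/2$ has the best welfare guarantee?

\begin{thebibliography}{99}

\bibitem{ABM19} G.~Aggarwal, A.~Badanidiyuru, and A.~Mehta. Autobidding with constraints. In \emph{WINE}, 2019.

\bibitem{survey} G.~Aggarwal et al. Auto-bidding and auctions in online advertising: A survey. arXiv:2408.07685, 2024.

\bibitem{AMP23} Y.~Alimohammadi, A.~Mehta, and A.~Perlroth. Incentive compatibility in the auto-bidding world. In \emph{EC}, 2023. arXiv:2301.13414.

\bibitem{BDM21} S.~Balseiro, Y.~Deng, J.~Mao, V.~Mirrokni, and S.~Zuo. The landscape of auto-bidding auctions: Value versus utility maximization. In \emph{EC}, 2021.

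\bibitem{CKK21} X.~Chen, C.~Kroer, and R.~Kumar. The complexity of pacing for second-price auctions. In \emph{EC}, 2021.

\bibitem{CKP22} V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, E.~Sodomka, N.~Stier-Moses, and C.~Wilkens. Pacing equilibrium in first-price auction markets. \emph{Management Science}, 2022. arXiv:1811.07166.

\bibitem{FLS24} Y.~Feng, B.~Lucier, and A.~Slivkins. Strategic budget selection in a competitive autobidding world. In \emph{STOC}, 2024. arXiv:2307.07374.

\bibitem{GM80} D.~Gabay and H.~Moulin. On the uniqueness and stability of Nash equilibria in noncooperative games. In \emph{Applied Stochastic Control in Econometrics and Management Science}. North-Holland, 1980.

\bibitem{Kul97} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104(6):545--550, 1997.

\bibitem{LT24} J.~Li and P.~Tang. Vulnerabilities of single-round incentive compatibility in auto-bidding: Theory and evidence from ROI-constrained online advertising markets. In \emph{IJCAI}, 2024. arXiv:2210.06107.

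\bibitem{LZ25} C.~Liaw and W.~Zhu. Risk-averse and optimistic advertiser incentive compatibility in auto-bidding. arXiv:2508.16823, 2025.

\bibitem{LSW26} X.~Liu, W.~Shen, and Z.~Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.

\bibitem{McK60} L.~McKenzie. Matrices with dominant diagonals and economic theory. In \emph{Mathematical Methods in the Social Sciences, 1959}. Stanford University Press, 1960.

\bibitem{Meh22} A.~Mehta. Auction design in an auto-bidding setting: Randomization improves efficiency beyond VCG. In \emph{WWW}, 2022.

\bibitem{MR94} P.~Milgrom and J.~Roberts. Comparing equilibria. \emph{American Economic Review}, 84(3):441--459, 1994.

\bibitem{Mye81} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{PPS24} R.~Paes Leme, G.~Piliouras, J.~Schneider, K.~Spendlove, and S.~Zuo. Complex dynamics in autobidding systems. In \emph{EC}, 2024. arXiv:2406.19350.

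\bibitem{XZZ23} Y.~Xing, Z.~Zhang, Z.~Zheng, C.~Yu, J.~Xu, F.~Wu, and G.~Chen. Truthful auctions for automated bidding in online advertising. arXiv:2301.13020, 2023.

\end{thebibliography}

\end{document}
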